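# THE LIMIT DISTRIBUTION OF COHOMOLOGICAL LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES IN RANDOM NONLINEAR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Take an even polynomial of fixed degree in $N$ variables with independent, normalized, Gaussian or bounded coefficients, and add any weakly continuous function of the empirical distribution of the moduli of the coordinates. We prove that the cohomological Ljusternik-Schnirelmann values of the sum on the unit sphere have a deterministic limit distribution. For smooth functions of finitely many averages, the limit is given by a formula of Parisi type, in which the curve shortening flow replaces the Parisi equation and a minimax replaces the infimum. A limit distribution follows for the corresponding eigenvalues of Wigner matrices and random tensors of even order in every $\ell^r$ norm, $1\le r\le\infty$. For small perturbations of polynomials with a quadratic term, the values defined by the order (genus) have the same limit.

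**Résumé.** — On établit une loi limite pour les valeurs cohomologiques de Ljusternik-Schnirelmann d'un polynôme aléatoire pair avec un terme de champ moyen. Lorsque ce terme est régulier, la limite est donnée par une formule de minimax de type Parisi.

## 1. INTRODUCTION

Let $f$ and $g$ be even functionals on $\mathbb R^N$, with $\{f=1\}$ the sphere of a smooth norm. The Ljusternik-Schnirelmann theory assigns to the problem

$$\mu f'(x)-g'(x)=0$$

$N$ critical values, which play the part of the eigenvalues of a symmetric matrix. A. Kratochvíl and J. Nečas [12] proposed a gradient method for finding all of them. It starts from a set on which the minimum of $g$ is already close to the value sought, and so it leaves open where these values lie.

For large random matrices, Wigner's theorem answers this question. For nonlinear problems with random coefficients, the *first* value is given by the Parisi formula. See M. Talagrand [19] and A. Auffinger and W.-K. Chen [4] for the cube, and W.-K. Chen and A. Sen [8] for $\ell^r$ spheres.

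For rotation invariant Gaussian functionals, the mean number of critical points of given index and level was found by A. Auffinger, G. Ben Arous and J. Černý [2, 3]. If the functional is also homogeneous, an index proportional to $N$ asymptotically determines the level. This fails in general. Without rotation invariance, we know of no result showing that the $k$-th value has a limit when $k/N\to\alpha\in(0,1)$.

In this paper we prove that this limit exists, outside a countable set of $\alpha$, for the values defined by the cohomological index. The functional is the sum of a term whose Hessian obeys a limit law under diagonal perturbations and an arbitrary continuous mean-field term (theorem 3.2). The first term may be a random even polynomial, or the quadratic form of a Wigner matrix or an orthogonally invariant matrix (theorem 4.1). In particular, the cohomological $\ell^r$ eigenvalues (cf. L.-H. Lim [15]) of such matrices and tensors have a limit distribution (corollary 3.1). For Wigner matrices, $r=2$ is Wigner's case, and $r=\infty$ is the Sherrington-Kirchpatrick-type problem of the quadratic form on the boundary of the cube.

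For independent coefficients and a smooth mean-field term we also give a formula for the limit (theorem 4.2). It is a limit of finite-dimensional minimax problems in which $N$ no longer appears. If the mean-field term is a small average and a quadratic term is present, these become convex-concave problems, and the result also holds for the values of [12] (theorem 5.1). We do not prove convergence of the latter values without the smallness assumption.

The proof lets the radius of the sphere grow from $0$ to $1$. The derivative of the $k$-th value is a Lagrange multiplier, and the Morse index places it near the $k$-th eigenvalue of the Hessian. This leads to a Hamilton-Jacobi equation on a space of measures whose Hamiltonian, a spectral quantile, is not convex. We solve it approximately with auxiliary variables. Their number does not depend on $N$, so they change the Morse index by a negligible amount.

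Following the Hessian along a growing radius is the idea of E. Subag [18]. For maximization on the cube, related methods are due to A. El Alaoui, A. Montanari and M. Sellke [9] and to D. Jekel, J. S. Sandhu and J. Shi [11]. Differentiation of minimax levels goes back to M. Struwe; see [5] for a version with Morse indices. Minimax solutions of Hamilton-Jacobi equations are due to J.-C. Sikorav, M. Chaperon [7] and C. Viterbo [20].

## 2. MINIMAX VALUES ON SPHERES OF VARIABLE RADIUS

Let $S$ be the Euclidean unit sphere of $\mathbb R^N$ and $\mathbb P=S/\pm$. The eigenvalues of a symmetric matrix are written $\lambda_1\ge\dots\ge\lambda_N$. Homology has coefficients in $\mathbb Z_2$, and smooth means $C^\infty$.

For a compact symmetric $K\subset S$, the order of [12] is the Krasnoselskii genus, i.e. the least $j$ for which there is an odd continuous map $K\to S^{j-1}$. For $G$ even and continuous and $1\le k\le N$, put

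$$\gamma_k(G)=\sup_{\operatorname{ord}K\ge k}\ \min_KG,\qquad c_k(G)=\sup_Z\ \min_ZG,$$

where $Z$ runs through the cycles in the nonzero class of $H_{k-1}(\mathbb P)$. Then $c_1\ge\dots\ge c_N$ and $c_k\le\gamma_k$. Poincaré duality gives

$$c_k(-G)=-c_{N+1-k}(G).\tag{2.1}$$

The number of $k$ with $c_k(G)>E$ is the cohomological index $i\{G>E\}$ of E. Fadell and P. Rabinowitz [10]. This index is monotone under odd continuous maps and subadditive on open sets. For a complex it is at most one more than the dimension.

A *cut-off for an interval* will be a smooth function $z\mapsto\bar z$, equal to $z$ on the interval, whose derivative has compact support and values in $[0,1]$. It acts on vectors coordinatewise. A smooth function of $\zeta\in\mathbb R^{2d}$ and of other variables is *tame* if, for some constant $L$, its derivative in each coordinate $\zeta^i$ vanishes whenever $|\zeta^i|\ge L$.

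Let $u(x,\zeta)=Q(\zeta)+R(x,\zeta)$ on $S\times\mathbb R^{2d}$, where $Q$ is a quadratic form of signature $(d,d)$ and $R$ is bounded, continuous and even in $x$. Define $c_k(u)=\sup_Z\min_Zu$, where $Z$ represents the nonzero class of

$$H_{k-1+d}\big(\mathbb P\times\mathbb R^{2d},\ \mathbb P\times\{Q\ge T\}\big)=\mathbb Z_2$$

and $T$ is large. For a function of $\zeta$ alone, the same definition with a point in place of $\mathbb P$ gives its *minimax* $\operatorname{mm}u$. We use the following standard properties [6, 20].

(a) $|c_k(u)-c_k(\tilde u)|\le\sup|u-\tilde u|$.

(b) $c_k(u)$ is unchanged by an invertible linear change of $\zeta$, and by adding a form of signature $(d',d')$ in new variables.

(c) If $u$ does not depend on $x$, then $c_k(u)=\operatorname{mm}u$.

(d) If $R$ is tame, $c_k(u)$ is a critical value. If $u$ is moreover a Morse function, this value is taken at a critical point whose Hessian has exactly $k-1+d$ positive eigenvalues.

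Now let $u(t,x,\zeta)=Q(\zeta)+R(t,x,\zeta)$ for $0<t'\le t\le t''$ and $x\in\mathbb R^N$, with $R$ tame and even in $x$. For $x\in S$ put $u^t(x,\zeta)=u(t,\sqrt t\,x,\zeta)$. Let $\Sigma$ be the set where $\|x\|^2=t$ and $\nabla_\zeta u=0$.

THEOREM 2.1: *Let $d+2\le k\le N-d-1$ and $\beta\in\mathbb R$.*

(i) *If $\partial_tu+\frac12\lambda_{k-d-1}(u_{xx})\le\beta$ on $\Sigma$, then $c_k(u^{t''})-c_k(u^{t'})\le\beta(t''-t')$. For $d=0$ this also holds for $\gamma_k$.*

(ii) *If $\partial_tu+\frac12\lambda_{k+d+1}(u_{xx})\ge\beta$ on $\Sigma$, then $c_k(u^{t''})-c_k(u^{t'})\ge\beta(t''-t')$.*

*Proof:* Add $(Bx,x)+(\ell,\bar\zeta)$ to $u$, where the symmetric matrix $B$ and the vector $\ell$ are small. The sets $\Sigma$ remain in a fixed compact set, near which we take $\bar\zeta=\zeta$. By compactness the hypotheses persist with an arbitrarily small change of $\beta$. By the theorems of Sard and Fubini, for almost every $(B,\ell)$ the function $u^t$ is Morse for almost every $t$. In view of (a), we may assume that $u$ itself has this property.

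The function $c(t)=c_k(u^t)$ is Lipschitz. Let $c'(t)$ exist and $u^t$ be Morse. For nearby times the critical points form finitely many smooth branches, each of constant index. By (d), one branch with $k-1+d$ positive eigenvalues carries the value $c$ along a sequence of times tending to $t$. At the corresponding point of $\Sigma$ we have $\nabla_xu=\mu x$ and

$$c'(t)=\partial_tu+\frac{(\nabla_xu,x)}{2t}=\partial_tu+\frac\mu2.$$

The restriction of the Hessian of $u^t$ to $x^\perp$, a subspace of codimension $2d$, is $t(u_{xx}-\mu I)$. Hence the number of positive eigenvalues of $u_{xx}-\mu I$ on $\mathbb R^N$ lies between $k-1-d$ and $k+d$. Thus

$$\lambda_{k+d+1}(u_{xx})\le\mu\le\lambda_{k-d-1}(u_{xx}),$$

and integration gives the assertions for $c_k$.

For $\gamma_k$ it suffices to know that an even Morse function $G$ has a critical point at this level with at least $k-1$ positive eigenvalues (cf. [14]). Suppose not. For small $\varepsilon$, the set $\{G\ge\gamma_k-\varepsilon\}$ then retracts equivariantly onto $\{G\ge\gamma_k+\varepsilon\}$ with pairs of cells of dimension at most $k-2$ attached. The latter superlevel set has an odd map to $S^{k-2}$, which extends over these cells. This contradicts the definition of $\gamma_k$. ∎

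## 3. EXISTENCE OF THE LIMIT DISTRIBUTION

Spaces of measures carry the weak topology. Let $\mathcal M_K$ be the set of probability measures on $[-K,K]$, and let $\operatorname{sp}A$ be the empirical distribution of the eigenvalues of $A$.

Let $g_N$ be smooth even functionals on $\mathbb R^N$. Assume that there are a constant $M$ and probability measures $\rho(t,\nu)$, continuous on every $[0,1]\times\mathcal M_K$, such that

$$g_N(0)=0,\qquad\|g_N''(x)\|\le M\quad\text{for }\|x\|\le1,\tag{3.1}$$

$$\lim_{N\to\infty}\ \sup_{\|x\|\le1,\ \|D\|\le K}\operatorname{dist}\big(\operatorname{sp}(g_N''(x)+D),\ \rho(\|x\|^2,\operatorname{sp}D)\big)=0\tag{3.2}$$

for every $K$. Here $D$ runs through the diagonal matrices and dist is the Lévy distance.

Let $\mathcal P$ be the compact set of probability measures on $[0,\infty)$ with second moment at most $1$. Put

$$L_x=\frac1N\sum_i\delta_{\sqrt N|x_i|},\qquad\langle\psi\rangle_x=\frac1N\sum_i\psi(\sqrt Nx_i).$$

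For a continuous function $F$ on $\mathcal P$ we consider

$$G_N(x)=g_N(x)+F(L_x),\qquad x\in S.\tag{3.3}$$

Let $\overline\Gamma(\alpha)$ and $\underline\Gamma(\alpha)$ be the upper and lower limits of $c_{\lceil\alpha N\rceil}(G_N)$. They are bounded and nonincreasing on $(0,1)$.

We call $F$ *smooth* if

$$F(L_x)=\langle\psi_0\rangle_x+\Psi(\langle\boldsymbol\psi\rangle_x),\qquad\boldsymbol\psi=(\psi_1,\dots,\psi_m),\quad m\ge0,\tag{3.4}$$

where $\Psi$ and the $\psi_l$ are bounded together with all their derivatives, and the $\psi_l$ are even. For such $F$ and $\mathbf p,\mathbf q\in\mathbb R^m$, put

$$w(1,y)=\psi_0(y)+\Psi(\bar{\mathbf q})+(\bar{\mathbf p},\boldsymbol\psi(y))-(\mathbf p,\mathbf q).\tag{3.5}$$

The cut-off is taken for a symmetric interval containing all values of $\psi_l$ and $\partial_l\Psi$, $1\le l\le m$. Fix $K>0$ with $|w_{yy}(1,y)|\le K$ for all $y,\mathbf p,\mathbf q$.

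Let $0<\delta<\min(\alpha,1-\alpha)$. For a probability measure $\rho$, define $h=h(\rho)$ by

$$\int\arg(h+i\delta^2-z)\,d\rho(z)=\pi\alpha.\tag{3.6}$$

This is the upper $\alpha$-quantile of the convolution of $\rho$ with the Cauchy law of scale $\delta^2$. It is continuous in $\rho$ and nondecreasing for the stochastic order. This Cauchy law gives mass at most $\delta/\pi$ to $(\delta,\infty)$. Therefore

$$\begin{aligned}\lambda_j(A)&\le h(\operatorname{sp}A)+\delta&&\text{for }j\ge(\alpha+\delta/2)N,\\ \lambda_j(A)&\ge h(\operatorname{sp}A)-\delta&&\text{for }j\le(\alpha-\delta/2)N.\end{aligned}\tag{3.7}$$

Write $h(t,\nu)=h(\rho(t,\nu))$.

By a *generator* we mean a function $\Phi(t,\zeta,v)$ on $[0,1]\times\mathbb R^{2e}\times\mathbb R$, for some $e$, with the following properties.

(G1) $\Phi$ and all its derivatives in $(\zeta,v)$ are continuous. For a form $Q_0(\zeta)$ of signature $(e,e)$, the difference $\Phi-Q_0$ is tame for each $t$, with $L$ independent of $t$.

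(G2) $\Phi_v>0$.

(G3) For all $t$ and $\nu\in\mathcal M_K$, every critical value of $\zeta\mapsto\int\Phi(t,\zeta,v)\,d\nu(v)$ is within $\delta$ of $h(t,\nu)$.

Given a generator, put $t_j=j/n$. For $\zeta_1,\dots,\zeta_n\in\mathbb R^{2e}$, solve backwards from (3.5) the equation

$$\partial_tw+\tfrac12\Phi(t_j,\zeta_j,w_{yy})=0,\qquad t_{j-1}<t<t_j,\quad y\in\mathbb R,\tag{3.8}$$

and set

$$P_n(\zeta_1,\dots,\zeta_n,\mathbf p,\mathbf q)=w(0,0).\tag{3.9}$$

The function $v=w_{yy}$ satisfies $\partial_tv+\frac12(\Phi_vv_y)_y=0$, so $|v|\le K$ by the maximum principle. In this range $\Phi_v$ lies between two positive constants. By [13, chapter V] there is a unique solution $v$ with bounded derivatives on each interval. It is even in $y$ and smooth in the parameters, and $w$ is recovered by integrating (3.8).

The De Giorgi-Nash estimate [13, chapter III, §10] depends only on the ellipticity constants and on bounds for the terminal data and their derivative. Hence

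$$v\text{ is Hölder continuous on }[0,1]\times\mathbb R,\text{ uniformly in }n,\ \zeta_j,\ \mathbf p,\ \mathbf q.\tag{3.10}$$

THEOREM 3.1: *Assume (3.1) and (3.2), and let $F$ be smooth. Then for every generator*

$$\overline\Gamma(\alpha+\delta)-\delta\le\liminf_{n\to\infty}\operatorname{mm}P_n\le\limsup_{n\to\infty}\operatorname{mm}P_n\le\underline\Gamma(\alpha-\delta)+\delta.\tag{3.11}$$

*Proof:* Fix $n$ and put

$$u(t,x,\zeta)=g_N(x)+\langle w(t,\cdot)\rangle_x.$$

The auxiliary variable is $\zeta=(\zeta_j,\dots,\zeta_n,\mathbf p,\mathbf q)$ for $t_{j-1}\le t<t_j$, and $\zeta=(\mathbf p,\mathbf q)$ for $t=1$. Thus $d\le ne+m$ for all $N$. We follow the function $c(t)=c_k(u^t)$.

*Continuity.* On $[t_{j-1},t_j)$, $u$ is the sum of the form

$$\tfrac12(t_j-t)Q_0(\zeta_j)+\frac1{2n}\sum_{l>j}Q_0(\zeta_l)-(\mathbf p,\mathbf q)$$

and of a tame function with bounded derivative in $t$. Take $\sqrt{t_j-t}\,\zeta_j$ as a new variable. The form becomes independent of $t$, while $c(t)$ and the values of $\partial_tu$ and $u_{xx}$ on $\Sigma$ are unchanged. So theorem 2.1 applies on compact subintervals of $(t_{j-1},t_j)$.

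As $t\uparrow t_j$, $u^t$ tends uniformly to $u^{t_j}+\frac12Q_0$. By (a) and (b), $c$ is continuous on $[0,1]$.

*The end points.* By (c), $c(0)=\operatorname{mm}P_n$. To find $c(1)$, write $\mathbf a=\langle\boldsymbol\psi\rangle_x$ and consider for $0\le\beta\le1$

$$g_N(x)+\langle\psi_0\rangle_x+\Psi\big(\beta\bar{\mathbf q}+(1-\beta^2)\mathbf a\big)+\beta(\bar{\mathbf p},\mathbf a)-(\mathbf p,\mathbf q).$$

If the derivative in $\mathbf q$ vanishes, then $\mathbf p$ lies where the cut-off is the identity. If the derivative in $\mathbf p$ also vanishes, then $\mathbf q=\beta\mathbf a$ and $\mathbf p=\beta\nabla\Psi(\mathbf a)$, and the function equals $G_N(x)$. So all its critical values are critical values of $G_N$ on $S$. These form a null set by Sard's theorem. By (a) and (d), $c_k$ does not depend on $\beta$. Comparing $\beta=1$ with $\beta=0$ and using (b), we get $c(1)=c_k(G_N)$.

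*The derivative.* Take a point of $\Sigma$ with $t_{j-1}<t<t_j$. Let $D$ be the diagonal matrix with entries $v(t,\sqrt Nx_i)$, and let $\nu=\operatorname{sp}D$. Then

$$u_{xx}=g_N''(x)+D,\qquad2\partial_tu=-\int\Phi(t_j,\zeta_j,v)\,d\nu(v).\tag{3.12}$$

The vector $z=\nabla_{\zeta_j}w$ vanishes at time $t_j$ and satisfies

$$\partial_tz+\tfrac12\Phi_vz_{yy}+\tfrac12\nabla_\zeta\Phi=0.$$

Let $dY=\sqrt{\Phi_v}\,dB$, where $B$ is a Brownian motion and $Y_t=\sqrt Nx_i$ with $i$ chosen uniformly. Let $\tilde\nu$ be the law of $v(\tau,Y_\tau)$, where $\tau$ is an independent uniform time in $[t,t_j]$. Itô's formula gives

$$\nabla_{\zeta_j}u=\frac{t_j-t}2\int\nabla_\zeta\Phi(t_j,\zeta_j,v)\,d\tilde\nu(v).\tag{3.13}$$

The left side is zero on $\Sigma$, so (G3) applies to $\zeta_j$ and $\tilde\nu$.

We have $\mathbb E|Y_\tau-Y_t|^2=O(1/n)$. By (3.10), the Wasserstein distance between $\nu$ and $\tilde\nu$ tends to zero uniformly as $n\to\infty$. Since $\Phi_v$ is bounded and $h$ is uniformly continuous on $[0,1]\times\mathcal M_K$,

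$$|2\partial_tu+h(t,\nu)|\le\delta+\varepsilon_n,\tag{3.14}$$

where $\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $N$.

By (3.2) and (3.12), $h(\operatorname{sp}u_{xx})=h(t,\nu)+o(1)$ uniformly as $N\to\infty$. For $k=\lceil(\alpha+\delta)N\rceil$, (3.7) and (3.14) therefore yield

$$\partial_tu+\tfrac12\lambda_{k-d-1}(u_{xx})\le\delta+\varepsilon_n+o(1)\quad\text{on }\Sigma.$$

Theorem 2.1 (i) gives $\overline\Gamma(\alpha+\delta)\le\operatorname{mm}P_n+\delta+\varepsilon_n$. With $k=\lceil(\alpha-\delta)N\rceil$, part (ii) gives in the same way $\underline\Gamma(\alpha-\delta)\ge\operatorname{mm}P_n-\delta-\varepsilon_n$. Let $n\to\infty$. ∎

THEOREM 3.2: *Assume (3.1) and (3.2), and let $F$ be any continuous function on $\mathcal P$. There is a bounded nonincreasing function $\Gamma$ on $(0,1)$, depending only on $\rho$ and $F$, such that*

$$c_{k_N}(G_N)\to\Gamma(\alpha)$$

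*whenever $k_N/N\to\alpha$ and $\Gamma$ is continuous at $\alpha$. In particular, $\frac1N\sum_k\delta_{c_k(G_N)}$ converges weakly.*

*Proof:* We first show that generators exist. Two stochastically ordered measures are limits of $\operatorname{sp}D_N$ and $\operatorname{sp}D_N'$ with $D_N\le D_N'$. By (3.2) and the monotonicity of eigenvalues, $h(t,\nu)$ is therefore nondecreasing in $\nu$.

Divide $[-K,K]$ into equal parts by $v_0<\dots<v_e$. Let $\chi_l$ be smooth and nondecreasing, equal to $0$ to the left of $v_{l-1}$ and to $1$ to the right of $v_l$. For $b\in\mathbb R^e$, let $\nu_b$ be the law of $v_I$, where $I=\#\{l:b_l>U\}$ and $U$ is uniform on $(0,1)$.

The measure $\nu_b$ is continuous and nondecreasing in $b$, and it does not vary with $b_l$ for $b_l\le0$ or $b_l\ge1$. If $b_l=\int\chi_l\,d\nu$ for all $l$, then $\nu_b$ arises from $\nu$ by random rounding to a neighbouring point $v_l$.

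Let $H(t,b)$ be a mollification in $b$ of $h(t,\nu_b)$. For large $e$ and a narrow mollifier,

$$\Big|H\Big(t,\int\chi\,d\nu\Big)-h(t,\nu)\Big|\le\frac\delta2.$$

Moreover $H$ is tame in $b$, and $0\le\partial H/\partial b_l\le C$ for some $C$. For $\zeta=(a,b)\in\mathbb R^{2e}$ put

$$\Phi=H(t,b)-(a,b)+(\bar a,\chi(v))+\frac{\delta v}{2K}.$$

Take a cut-off for $[0,C]$ whose infimum is so close to $0$ that (G2) holds. Property (G1) is clear. At a critical point of $\int\Phi\,d\nu$ we have $a=\nabla_bH$, hence $b=\int\chi\,d\nu$, and (G3) follows.

Let $\alpha'<\alpha<\alpha''$. For smooth $F$, (3.11) with $\delta\to0$ now gives

$$\overline\Gamma(\alpha'')\le\underline\Gamma(\alpha').\tag{3.15}$$

The smooth $F$ are dense in $C(\mathcal P)$ by the Stone-Weierstrass theorem. By (a), (3.15) holds for every continuous $F$. Since $c_k$ is monotone in $k$, the convergence follows with $\Gamma(\alpha)=\overline\Gamma(\alpha+)$.

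Finally, if two sequences have the same $\rho$, then a sequence alternating between them also satisfies (3.1) and (3.2). Hence they have the same $\Gamma$. ∎

Now let $g_N$ be homogeneous of even degree $p$. For $1\le r\le\infty$ put

$$n_r(x)=N^{1/2-1/r}\|x\|_r,\qquad R_N(x)=g_N(x)/n_r(x)^p.$$

The numbers $c_k(R_N)$ are the minimax values of $g_N$ on $\{n_r=1\}$. For $1<r<\infty$ they are eigenvalues $\mu$ of $\mu f'(x)=g_N'(x)$ with $f=n_r^p$.

COROLLARY 3.1: *If the $g_N$ are homogeneous of degree $p$ and satisfy (3.1) and (3.2), then $\frac1N\sum_k\delta_{c_k(R_N)}$ converges weakly to a probability measure depending only on $\rho$, $p$ and $r$.*

*Proof:* The case $r=2$ is contained in theorem 3.2. The functionals $-g_N$ also satisfy the assumptions, with a reflected $\rho$. By (2.1), it thus suffices to prove tightness at $+\infty$ and the inequality

$$\limsup_N\frac{i\{R_N>E'\}}N\le\liminf_N\frac{i\{R_N>E\}}N,\qquad0<E<E'.\tag{3.16}$$

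The dependence on $\rho,p,r$ alone then follows by alternating, as above. We use that $|g_N|$ and $\|g_N'\|$ are at most $M$ on the unit ball. We also use that, for $G_N$ of the form (3.3), $i\{G_N>\varepsilon\}/N$ converges for all but countably many $\varepsilon$.

Let $r<2$. Then $G_N=g_N-En_r^p$ has the form (3.3), and for $\varepsilon>0$

$$\{G_N>\varepsilon\}\subset\{R_N>E\},\qquad\{R_N>E'\}\subset\{G_N>\varepsilon\}\cup\Big\{n_r^p<\frac{2\varepsilon}{E'-E}\Big\}.$$

The odd map with coordinates $\operatorname{sign}(x_i)(\sqrt N|x_i|-\frac12)_+$ does not vanish on $S$. On $\{n_r<\tau\}$ its values have at most $(2\tau)^rN$ nonzero coordinates. Hence $i\{n_r<\tau\}\le(2\tau)^rN$. Subadditivity and $\varepsilon\to0$ give (3.16). Tightness follows from $\{R_N>E\}\subset\{n_r^p<M/E\}$.

Let $r>2$. Then $n_r\ge1$ on $S$, so $|R_N|\le M$. Let $x^\tau$ be obtained from $x$ by truncating the coordinates at $\pm\tau/\sqrt N$. On $S$,

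$$\|x-x^\tau\|^2=1-\int\big(y^2-(y-\tau)_+^2\big)\,dL_x(y).$$

The integrand has linear growth. So the right side extends continuously to $\mathcal P\times[0,\infty)$, and it is nonincreasing in $\tau$. For $\kappa>0$, the equation $\|x-x^\tau\|=\kappa\tau$ therefore has a unique solution $\tau>0$, continuous on $\mathcal P$. Let $x'$ be the corresponding $x^\tau$, and note that $n_\infty(x')=\tau$. Then

$$G_N(x)=g_N(x)-En_r(x')^p-M\|x-x'\|$$

has the form (3.3). Since $G_N(x)\le g_N(x')-En_r(x')^p$, the odd map $x\mapsto x'/\|x'\|$ sends $\{G_N>0\}$ into $\{R_N>E\}$.

On $\{R_N>E'\}$ we have $n_r^p\le M/E'$. As $r>2$, it follows that $\|x-x'\|\to0$ there when $\kappa\to0$, uniformly in $N$. For small $\kappa$ we thus have $G_N>(E'-E)/2$ on this set. Consequently

$$i\{R_N>E'\}\le i\{G_N>\varepsilon\}\le i\{R_N>E\}$$

for $0<\varepsilon<(E'-E)/2$, and (3.16) follows. ∎

## 4. RANDOM FUNCTIONALS AND A FORMULA FOR THE LIMIT

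Let $\operatorname{sc}(s)$ be the semicircle law of variance $s\ge0$, and let $\boxplus$ denote free convolution. For $\operatorname{Im}z>0$, the Stieltjes transform of $\operatorname{sc}(s)\boxplus\nu$ is the unique solution with $\operatorname{Im}\mathsf m<0$ of Pastur's equation [16]

$$\mathsf m=\int\frac{d\nu(v)}{z-s\mathsf m-v}.\tag{4.1}$$

Below, the variables $J$ are independent, with mean $0$ and variance $1$. They are either all Gaussian or all bounded by one constant.

THEOREM 4.1: *In each of the following cases, almost surely, (3.2) holds and (3.1) holds for large $N$.*

(i) *For fixed numbers $\beta_p$, with $p$ in a finite set of positive even integers,*

$$g_N(x)=\frac1{\sqrt N}\sum_p\beta_p\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$

*Here $\rho(t,\nu)=\operatorname{sc}(\xi''(t))\boxplus\nu$, where $\xi(t)=\sum\beta_p^2t^p$.*

(ii) *$g_N(x)=\frac12(Ax,x)$, with $A_{ij}=A_{ji}=J_{ij}/\sqrt N$ for $i\le j$. Here $\rho(t,\nu)=\operatorname{sc}(1)\boxplus\nu$.*

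(iii) *$g_N(x)=\frac12(\Lambda_NOx,Ox)$, where $O$ is uniform on $SO(N)$ and the $\Lambda_N$ are deterministic, symmetric and uniformly bounded, with $\operatorname{sp}\Lambda_N\to\rho_0$. Here $\rho(t,\nu)=\rho_0\boxplus\nu$.*

*Proof:* In (i) and (ii), sub-Gaussian tails and a net on the sphere bound the norms of the multilinear forms $N^{-1/2}J$ by a constant, with probability $1-O(e^{-N})$. This gives (3.1) and a Lipschitz bound for $g_N''$ on the unit ball. In (iii) both are evident.

Fix $x$, $D$ and a rational $E$, and put $X=N^{-1}\operatorname{tr}|g_N''(x)+D-EI|$. In (i) and (ii), the Hilbert-Schmidt norm of $g_N''(x)$ is at most $CN^{-1/2}\|J\|_2$. So $X$ is a convex function of $J$ with Lipschitz constant $C/N$. In (iii), $X$ has Lipschitz constant $CN^{-1/2}$ in $O$. The Gaussian, Talagrand and Gromov-Milman concentration inequalities [1, §§2.3, 4.4] give, in the respective cases,

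$$\operatorname{Prob}(|X-\mathbb EX|>\varepsilon)\le Ce^{-c\varepsilon^2N^2}.$$

The pairs $(x,D)$ have an $\varepsilon$-net of size $e^{O(N)}$, and the functions $|\cdot-E|$ determine measures on a compact interval. By the Borel-Cantelli lemma and compactness, it remains to identify the limit of the mean spectral measure when $\|x\|^2\to t$ and $\operatorname{sp}D\to\nu$. Its second moment is bounded, so weak convergence suffices.

In (iii) this is the law of addition of random matrices [17]. In the Gaussian case of (ii) it is Pastur's theorem [16]. In the Gaussian case of (i), $g_N$ has covariance $\xi((x,x'))/N$. Differentiation shows that, on $x^\perp$, $g_N''(x)$ is distributed as $\sqrt{\xi''(\|x\|^2)}$ times a matrix of the Gaussian orthogonal ensemble with off-diagonal variance $1/N$. A change of bounded rank does not affect the limit, and [16] applies again.

For bounded coefficients, write $g_N''(x)=\sum_{\mathbf i}J_{\mathbf i}B_{\mathbf i}$. The matrices $B_{\mathbf i}$ have bounded rank, and

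$$\|B_{\mathbf i}\|\le\frac C{\sqrt N}\sum_{a<b}\ \prod_{l\ne a,b}|x_{i_l}|,\qquad\text{so that}\qquad\sum_{\mathbf i}\|B_{\mathbf i}\|^3\le C\sqrt N.$$

For fixed nonreal $z$, the third derivative of $N^{-1}\operatorname{tr}(z-g_N''(x)-D)^{-1}$ in $J_{\mathbf i}$ is $O(\|B_{\mathbf i}\|^3/N)$. Replacing the coefficients one at a time by Gaussian ones (Lindeberg's method) thus changes its mean by $O(N^{-1/2})$. ∎

From now on we assume that

$$\rho(t,\nu)=\operatorname{sc}(s(t))\boxplus\nu,\qquad s\ge0\text{ continuous},\tag{4.2}$$

as in (i) and (ii). There is then an explicit generator with $e=1$. For $b\in\mathbb R$ and $c>0$ put

$$\varphi(t,b,c,v)=b+c\,\big[\arg(b-v+i\eta)-\pi\alpha\big],\qquad\eta=\delta^2+\frac{s(t)}c.\tag{4.3}$$

Its derivatives are

$$\varphi_v=1-\varphi_b=\frac{c\eta}{(b-v)^2+\eta^2},\qquad\varphi_c=\arg(b-v+i\eta)-\pi\alpha-\frac sc\,\frac{b-v}{(b-v)^2+\eta^2}.\tag{4.4}$$

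Let $|v|\le K$. We have $\varphi_b>0$ for $c\le\delta^2/2$. Choose $b_*>0$ such that $b\varphi_c<0$ for $|b|\ge b_*$ and $c\ge\delta^2/4$. Then choose $c_*>\delta^2$ such that $\varphi_b<0$ for $|b|\le b_*$ and $c\ge c_*$. Take a cut-off $\bar b$ for $[-b_*,b_*]$ and a cut-off $\bar c\ge\delta^2/4$ for $[\delta^2/2,c_*]$, and put

$$\Phi(t,b,c,v)=\varphi(t,\bar b,\bar c,v)+\bar b\bar c-bc.\tag{4.5}$$

THEOREM 4.2: *Assume (3.1), (3.2) and (4.2), and let $F$ be smooth. Define $P_n$ by (3.5), (3.8), (3.9) and (4.5). Then at every point of continuity of $\Gamma$,*

$$\Gamma(\alpha)=\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \operatorname{mm}P_n.\tag{4.6}$$

*The same holds with the lower limit in $n$.*

*Proof:* By (3.11), it is enough to show that (4.5) is a generator. Properties (G1) and (G2) are clear.

For $|b|\ge b_*$, $\Phi_c$ is a convex combination of $\varphi_c+\bar b-b$ and $-b$. Both have the sign of $-b$. For $|b|<b_*$ we have $\Phi_b=\varphi_b+\bar c-c$, which is positive for $c\le\delta^2/2$ and negative for $c\ge c_*$. Hence every critical point of $\int\Phi\,d\nu$ lies in the open rectangle where $\Phi=\varphi$.

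At such a point put $\omega=b+i\eta$ and $\mathsf m=\int(\omega-v)^{-1}d\nu$. By (4.4),

$$\operatorname{Im}\mathsf m=-\frac1c,\qquad\int\arg(\omega-v)\,d\nu-\pi\alpha=\frac sc\operatorname{Re}\mathsf m.\tag{4.7}$$

The critical value is therefore $\lambda=b+s\operatorname{Re}\mathsf m$, and

$$z:=\omega+s\mathsf m=\lambda+i\delta^2.$$

So $\mathsf m$ solves (4.1), and it is the Stieltjes transform of $\rho=\rho(t,\nu)$ at $z$. On the upper half-plane,

$$\int\log(z-z')\,d\rho(z')=\int\log(z-s\mathsf m(z)-v)\,d\nu(v)+\frac s2\,\mathsf m(z)^2,\tag{4.8}$$

since both sides have derivative $\mathsf m(z)$ and their difference vanishes at infinity. By (4.7), the imaginary part of the right side at our point is $\pi\alpha$. By (3.6), $\lambda=h(t,\nu)$, which proves (G3). ∎

Where $\Phi=\varphi$, the function $\Theta=(w_y-by)/\eta$ satisfies on each time interval

$$-\partial_t\Theta=\frac c{2\eta}\,\frac{\Theta_{yy}}{1+\Theta_y^2}.$$

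Thus its graph moves by the curve shortening flow as $t$ decreases.

For $\alpha=\delta=0$, $b>v$ and $\eta\to0$, (4.3) tends to $b+s/(b-v)$. Equation (3.8) then formally becomes the Hamilton-Jacobi-Bellman equation associated with the Parisi functional in [9, (4.7)]. This is why we call (4.6) a formula of Parisi type; no assertion about $\alpha=0$ is made here.

## 5. THE CRITICAL VALUES DEFINED BY THE ORDER

Assume (3.1), (3.2) and (4.2), with $s>0$ on $[0,1]$. In case (i) of theorem 4.1 this means $\beta_2\ne0$. Let

$$G_N(x)=g_N(x)+\langle\psi\rangle_x,\qquad\kappa=\max_{j=2,3,4}\ \sup|\psi^{(j)}|,$$

where $\psi$ is even and bounded together with all its derivatives.

Fix $\alpha\in(0,1)$, and define $\theta\in(0,\pi)$ by $\theta-\sin\theta\cos\theta=\pi\alpha$. We use (4.3) with $\delta=0$ and with $\omega=b+i\eta$ as the variable:

$$\varphi(t,\omega,v)=\operatorname{Re}\omega+\frac{s(t)}{\operatorname{Im}\omega}\big[\arg(\omega-v)-\pi\alpha\big].$$

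Introduce real coordinates $\zeta=(\sigma,\tau)$ by

$$\omega=\sqrt{s(t)}\,e^{i\theta}+e^{i\pi/4}\sigma+e^{-i\pi/4}\tau.$$

Let $P_n=w(0,0)$, where $w$ solves (3.8) with $\Phi=\varphi$ and $w(1,\cdot)=\psi$.

THEOREM 5.1: *There are $a,\kappa_0>0$, depending only on $\alpha$ and $s$, such that for $\kappa\le\kappa_0$ the following holds. On $[-a,a]^{2n}$, the function $P_n$ is strongly convex in $(\sigma_j)$ and strongly concave in $(\tau_j)$. If $k_N/N\to\alpha$, then*

$$\lim_{N\to\infty}\gamma_{k_N}(G_N)=\lim_{N\to\infty}c_{k_N}(G_N)=\lim_{n\to\infty}\ \min_{|\sigma_j|\le a}\ \max_{|\tau_j|\le a}P_n.\tag{5.1}$$

*Proof:* The constants below depend only on $\alpha$ and $s$. With $\lambda_0=2\sqrt s\cos\theta$,

$$(\operatorname{Im}\omega)\big(\varphi(t,\omega,0)-\lambda_0\big)=\operatorname{Im}\big[\tfrac12(\omega-\lambda_0)^2+s\log\omega\big]-s\pi\alpha.$$

The right side and its gradient vanish at $\omega=\sqrt se^{i\theta}$. So this is a critical point of $\varphi(t,\cdot,0)$, with value $\lambda_0$ and Hessian form

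$$H_t(z)=\frac{\operatorname{Im}[(1-e^{-2i\theta})z^2]}{\sqrt s\sin\theta},\qquad H_t(e^{\pm i\pi/4})=\pm\frac{2\sin\theta}{\sqrt s}.\tag{5.2}$$

Choose $a,\beta>0$ so that $\operatorname{Im}\omega\ge\beta$, $\varphi_{\sigma\sigma}\ge\beta$ and $\varphi_{\tau\tau}\le-\beta$ for $|\sigma|,|\tau|,|v|\le a$.

*One time step.* For $\nu\in\mathcal M_\kappa$ and $\kappa\le a$, the function $\int\varphi\,d\nu$ has a unique saddle point $\zeta$ in $[-a,a]^2$. The field $V=(\partial_\sigma,-\partial_\tau)\int\varphi\,d\nu$ satisfies

$$(V(\zeta),\zeta)\le0,\qquad(V(\zeta)-V(0),\zeta)\ge\beta|\zeta|^2,\qquad|V(0)|\le C\kappa.$$

Hence $|\zeta|\le C\kappa$, and for small $\kappa$ the saddle point is interior. Denote its value by $h(t,\nu)$.

The calculation (4.7) shows that the map $\omega\mapsto\omega+s\int(\omega-v)^{-1}d\nu$ sends this point to the real number $h(t,\nu)$. Its derivative there is close to $1-e^{-2i\theta}\ne0$, so it is locally invertible. By (4.1), the Stieltjes transform of $\rho(t,\nu)$ extends analytically across $h(t,\nu)$, with negative imaginary part. Thus $\rho(t,\nu)$ has a positive density near this point. By (4.8), it has mass $\alpha$ to the right of it.

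So $h(t,\nu)$ is the unique upper $\alpha$-quantile, and it is continuous in $(t,\nu)$. By (3.2) and compactness,

$$\lambda_{j_N}(g_N''(x)+D)-h(\|x\|^2,\operatorname{sp}D)\to0\quad\text{if }j_N/N\to\alpha,\tag{5.3}$$

uniformly for $\|x\|\le1$ and $\|D\|\le\kappa$.

*Convexity.* As before, $v=w_{yy}$ satisfies $|v|\le\kappa$. Differentiate its equation once and twice in $y$. Apart from diffusion and drift terms, the equations for $v_y$ and $v_{yy}$ contain only bounded multiples of $v_y^3$, $v_{yy}^2$, $v_y^2v_{yy}$ and $v_y^4$. For small $\kappa$, the maximum principle therefore gives $|v_y|,|v_{yy}|\le2\kappa$.

Vary the step function $\sigma$ in a direction $\dot\sigma$, and denote variations by dots. We have

$$\partial_t\dot v+\tfrac12(\varphi_v\dot v+\varphi_\sigma\dot\sigma)_{yy}=0,\qquad\dot v(1,\cdot)=0.$$

Here $(\varphi_v)_{yy}$ and $(\varphi_\sigma)_{yy}$ are $O(\kappa)$. Hence $\sup_y|\dot v(t,y)|\le C\kappa\int_t^1|\dot\sigma|$. Next,

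$$\partial_t\ddot w+\tfrac12\varphi_v\ddot w_{yy}+\tfrac12\big(\varphi_{\sigma\sigma}\dot\sigma^2+2\varphi_{\sigma v}\dot\sigma\dot v+\varphi_{vv}\dot v^2\big)=0,\qquad\ddot w(1,\cdot)=0.$$

The maximum principle and the Cauchy-Schwarz inequality give

$$\ddot w(t,y)\ge\tfrac12(\beta-C\kappa)\int_t^1\dot\sigma^2.$$

This is strong convexity for small $\kappa$. Concavity in $\tau$ is proved in the same way.

*Comparison.* For $t_{j-1}\le t<t_j$ put

$$U(t,x)=g_N(x)+\min_{\sigma_j,\dots,\sigma_n}\ \max_{\tau_j,\dots,\tau_n}\ \langle w(t,\cdot)\rangle_x,$$

with all variables in $[-a,a]$, and let $U(1,\cdot)=G_N$. Since $\partial_tw$ is bounded, $U$ is continuous. It is even in $x$, and $U(0,0)=\min\max P_n$.

The saddle point defining $U$ is unique. Formula (3.13) holds for each $\zeta_l$, $l\ge j$, with the uniform time taken in $[t_{l-1},t_l]\cap[t,1]$ and with the length of this interval in place of $t_j-t$. The first-order conditions therefore say that $\zeta_l$ is the saddle point of $\int\varphi(t_l,\cdot,v)\,d\tilde\nu_l$ for some $\tilde\nu_l\in\mathcal M_\kappa$. Hence $|\zeta_l|\le C\kappa$, and the point is interior.

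The Hessian in $\zeta$ has one positive definite and one negative definite diagonal block, so it is invertible. By the implicit function theorem, $U$ is smooth for $t_{j-1}<t<t_j$. It satisfies (3.12), except that a matrix of rank at most $2n$ is added to $U_{xx}$.

As in (3.14), $|2\partial_tU+h(t,\nu)|\le\varepsilon_n$ with $\varepsilon_n\to0$. By (5.3) and interlacing, $\lambda_{k_N\pm1}(U_{xx})=h(t,\nu)+o(1)$. Theorem 2.1 with $d=0$ now gives

$$\min\max P_n-\varepsilon_n\le\liminf_Nc_{k_N}(G_N)\le\limsup_N\gamma_{k_N}(G_N)\le\min\max P_n+\varepsilon_n.$$

Since $c_k\le\gamma_k$ and $n$ is arbitrary, (5.1) follows. ∎

COROLLARY 5.1: *Under the assumptions of theorem 5.1, let $B$ be a standard Brownian motion and $X_t=\mathbb E[\psi''(B_1)\mid B_t]$. Then the limit (5.1) equals*

$$\mathbb E\psi(B_1)+\cos\theta\int_0^1\Big(\sqrt{s(t)}+\frac{\operatorname{Var}X_t}{2\sqrt{s(t)}}\Big)dt+O(\kappa^3),$$

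*where the constant depends only on $\alpha$ and $s$.*

*Proof:* We may restrict the min-max to the cube $|\sigma_j|,|\tau_j|\le C\kappa$, with $C\ge1$, since it contains the saddle point. There $\varphi_v=1+O(\kappa)$, so $\partial_tv+\frac12v_{yy}=O(\kappa^2)$ and $v(t,B_t)=X_t+O(\kappa^2)$.

We have $\varphi(t,\omega,v)=v+\varphi(t,\omega-v,0)$. Put $z_j=e^{i\pi/4}\sigma_j+e^{-i\pi/4}\tau_j$. Itô's formula and Taylor's formula give

$$P_n=\mathbb E\psi(B_1)+\sum_j\int_{t_{j-1}}^{t_j}\Big[\sqrt{s(t_j)}\cos\theta+\tfrac14\,\mathbb EH_{t_j}(z_j-X_t)\Big]dt+O(\kappa^3).$$

Furthermore,

$$\mathbb EH_{t_j}(z_j-X_t)=H_{t_j}\big(z_j-\mathbb E\psi''(B_1)\big)+H_{t_j}(1)\operatorname{Var}X_t.$$

By (5.2), the first term has saddle value zero and $H_t(1)=2\cos\theta/\sqrt{s(t)}$. Let $n\to\infty$. ∎
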